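\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathcal Q}
\newcommand{\N}{\mathcal N}
\newcommand{\Nl}{\mathcal N^{\lim}}
\newcommand{\Np}{\mathcal N^{\mathrm{prox}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{Span}

\title{A multiplier-corrected constraint dissolving method with bounded penalty parameter for optimization over nonconvex sets}
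\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth function subject to $G(x)\in C$ and $x\in D$, where $C$ and $D$ are arbitrary closed sets accessed through projections. For convex $C$, Liu, Shen and Jia proved that a constraint dissolving method accumulates only at feasible Mordukhovich-stationary points. Their theorem needs explicit projective mappings for both sets and nondegeneracy on all of $D\times C$, and it does not bound the penalty parameter. We add a multiplier correction to the method and replace these hypotheses by a strictly weaker local condition on the multipliers. For bounded iterates, the penalty parameter then changes finitely often, and every accumulation point is feasible and strongly stationary. If the derivatives are locally Lipschitz, the accumulation points are proximally stationary, and an $\varepsilon$-stationary point costs $O(\varepsilon^{-2})$ projections and gradient evaluations in total. The method can be run without projective mappings, second derivatives or linear solves. Using Lipschitz stratifications, we show that for all closed semialgebraic sets $C$ and $D$ and smooth $G$, the condition holds on the feasible set for almost every shift of $G$, with an exceptional set that does not depend on the objective.
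\end{abstract}

\section{Introduction}

This paper is concerned with the geometrically constrained problem
\begin{equation}\label{P}\tag{P}
\min_x\ f(x)\qquad\text{s.t.}\qquad G(x)\in C,\quad x\in D.
\end{equation}
The functions $f:\R^n\to\R$ and $G:\R^n\to\R^m$ are continuously differentiable, and we can project onto the closed sets $C\subset\R^m$ and $D\subset\R^n$. Neither set has to be convex, so sparsity, complementarity and rank constraints are included.

For convex $C$, Jia et al.\ \cite{JKMW} solve \eqref{P} by an augmented Lagrangian method, and Kanzow and Lapucci \cite{KL} by penalty decomposition. In both cases, feasible accumulation points are M(ordukhovich)-stationary under a weak constraint qualification. Constraint dissolving methods compose $f$ with a mapping that cancels the constraint violation to first order. Xiao et al.\ developed them for manifolds \cite{XLT} and for equality constraints over a convex set \cite{XTWT}, and Jia et al.\ \cite{JLSS} admitted a nonconvex set $D$. Our starting point is the work of Liu, Shen and Jia \cite{LSJ}, who apply the technique to the slack formulation
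\begin{equation}\label{Ps}\tag{$P_s$}
\min_{w=(x,s)}\ f(x)\qquad\text{s.t.}\qquad H(w):=G(x)-s=0,\quad w\in K:=D\times C.
\end{equation}
Their main result \cite[Theorem~4.5]{LSJ} says that all accumulation points of their method are feasible and M-stationary. It requires a convex set $C$, second derivatives of $G$, a known smooth matrix field whose kernels are the spans of the normal cones of $K$ (a \emph{projective mapping}), and nondegeneracy at every point of $K$. The penalty parameter may diverge, no rate is given, and an M-stationary point may still admit a feasible descent direction.

Stronger conclusions are known for special sets. Wang, Xiao and Liu \cite{WXL} obtain proximal stationarity for equality constraints over matrices of bounded rank, using a dissolving mapping built for that set. Birgin and Mart\'inez \cite{BM} study Bouligand stationarity of augmented Lagrangian limit points for complementarity and cardinality constraints. Bolte, Sabach and Teboulle \cite{BST} keep the penalty parameter finite when $D=\R^n$ and $\nabla G$ is uniformly surjective. For equality constraints over a convex set, Zuo et al.\ \cite{ZLLX} need $O(\varepsilon^{-2})$ gradient evaluations. We are not aware of results of this kind for general closed sets $C$ and $D$. Our contributions are the following.

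\begin{itemize}
\item \emph{Algorithm.} We add a multiplier term to the constraint dissolving function, and we change the inner stopping rule and the penalty update. The multiplier compensates for an imperfect dissolving mapping, so that even the identity can be used.

\item \emph{Convergence.} We introduce a local condition called \emph{stability} (Definition~\ref{def:stable}). If the iterates are bounded and their accumulation points are stable, the penalty parameter is eventually constant, and all accumulation points are feasible and strongly stationary (Theorem~\ref{thm:main}). With locally Lipschitz derivatives we obtain proximal stationarity and a total complexity of $O(\varepsilon^{-2})$ (Theorem~\ref{thm:complexity}). For semialgebraic data the whole sequence converges.

\item \emph{Scope.} Under the hypotheses of \cite[Theorem~4.5]{LSJ} every point is stable, so we recover and strengthen its conclusion (Corollary~\ref{cor:source}). Stability can also hold where no constraint dissolving mapping exists (Example~\ref{ex:sparse}). For \emph{all} closed semialgebraic sets $C$ and $D$, it holds on the feasible set for almost every shift of $G$, simultaneously for all objectives with locally Lipschitz gradient (Theorem~\ref{thm:generic}).
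\end{itemize}

The last result is in the spirit of Bolte, Hochart and Pauwels \cite{BHP}, who show that the Mangasarian--Fromovitz condition is generic for semialgebraic inequalities. Drusvyatskiy, Ioffe and Lewis \cite{DIL} obtain much more generic structure, but they also perturb the objective and require it to be semialgebraic.

Section~\ref{sec:pre} fixes the notation and defines stability. Section~\ref{sec:alg} contains the algorithm and its analysis. Section~\ref{sec:impl} verifies stability for three classes of problems, and Section~\ref{sec:concl} closes the paper.

\section{Preliminaries}\label{sec:pre}

\subsection{Tools from variational analysis}

For a closed set $K$, let $P_K$ be the possibly multivalued projection. The proximal, regular and limiting normal cones \cite{RW} are written $\Np_K\subset\N_K\subset\Nl_K$. Recall that $\nu\in\Np_K(w)$ means $w\in P_K(w+t\nu)$ for some $t>0$. The mappings $P_K$ and $\Nl_K$ have closed graphs. Each of the three cones of $D\times C$ is the product of the corresponding cones of $D$ and $C$. We write $\nabla G$ for the Jacobian and $B_\rho(w)$ for a closed ball. The following assumption is in force throughout.

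\begin{assumption}\label{ass:basic}
The functions $f$ and $G$ are $C^1$, and the sets $C$ and $D$ are nonempty and closed.
\end{assumption}

\begin{definition}
A feasible point $\bar x$ of \eqref{P} is \emph{M-stationary} if
\[
-\nabla f(\bar x)\in\nabla G(\bar x)^\top\Nl_C(G(\bar x))+\Nl_D(\bar x).
\]
It is \emph{S-stationary} (strongly stationary) if this inclusion holds with regular normal cones, and \emph{P-stationary} (proximally stationary) if it holds with proximal normal cones.
\end{definition}

Clearly P implies S, and S implies M. An S-stationary point is Bouligand stationary, that is, the tangent cone of the feasible set contains no descent direction \cite[Theorem~6.14]{RW}. For $w=(x,s)\in K$ we use the measure
\[
\pi(w):=\dist\bigl(-\nabla f(x),\ \nabla G(x)^\top\N_C(s)+\N_D(x)\bigr)+\|H(w)\|
\]
and call $w$ \emph{$\varepsilon$-stationary} if $\pi(w)\le\varepsilon$. A feasible point $\bar x$ is \emph{AM-stationary} if $\pi(w^k)\to0$ for some points $w^k\in K$ converging to $(\bar x,G(\bar x))$. Such a point is M-stationary if it is \emph{AM-regular} \cite{JKMW}, which means that $(x,s)\mapsto\nabla G(x)^\top\Nl_C(s)+\Nl_D(x)$ is outer semicontinuous at $(\bar x,G(\bar x))$.

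\subsection{Admissible mappings and stable points}

\begin{definition}
A $C^1$ mapping $\A=(\A_x,\A_s):\R^{n+m}\to\R^{n+m}$ is \emph{admissible} if $\A(w)=w$ whenever $H(w)=0$.
\end{definition}

In contrast to \cite[Definition~2.4]{LSJ}, nothing is required of $\nabla\A$. The identity is admissible, and so is the explicit mapping of \cite{LSJ}, which we recall in Section~\ref{sec:impl}. We fix an admissible mapping and put
\[
\phi(w):=f(\A_x(w)),\qquad h_\beta(w):=\phi(w)+\frac\beta2\|H(w)\|^2,\qquad L_\beta(w,\lambda):=h_\beta(w)+\langle\lambda,H(w)\rangle .
\]
Some results need more smoothness.

\begin{assumption}\label{ass:lip}
The derivatives $\nabla f$, $\nabla G$ and $\nabla\A$ are locally Lipschitz continuous.
\end{assumption}

For $w\in K$ and $\mu\in\R^m$, define the residual
\[
r(w,\mu):=\dist\bigl(0,\ \nabla\phi(w)+\nabla H(w)^\top\mu+\Nl_K(w)\bigr)+\|H(w)\|.
\]

\begin{definition}\label{def:stable}
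A point $\bar w\in K$ is \emph{stable} if there are $\kappa>0$ and a neighborhood $U$ of $\bar w$ such that
\begin{equation}\label{eq:stable}
\|\mu-\mu'\|\le\kappa\bigl(r(w,\mu)+r(w',\mu')+\|w-w'\|\bigr)
\qquad\forall\,w,w'\in K\cap U,\ \ \mu,\mu'\in\R^m .
\end{equation}
\end{definition}

The condition concerns the multipliers only. In particular, stationary points need not be isolated. Choosing $(w',\mu')=(w,0)$ gives
\begin{equation}\label{eq:mubound}
\|\mu\|\le\kappa\bigl(r(w,\mu)+\|\nabla\phi(w)\|+\|H(w)\|\bigr)\qquad\forall\,w\in K\cap U,\ \ \mu\in\R^m.
\end{equation}

\subsection{Relationships between the stationarity conditions}

The next lemma translates conditions on $\phi$ into conditions on $f$. Let
\[
e(w):=\nabla f(x)-\nabla_x\phi(w)-\nabla G(x)^\top\nabla_s\phi(w).
\]

\begin{lemma}\label{lem:transfer}
The continuous mapping $e$ vanishes wherever $H$ does. Under Assumption~\ref{ass:lip}, $\|e(w)\|=O(\|H(w)\|)$ on bounded sets. Moreover, for $w=(x,s)\in K$ and $v=\nabla\phi(w)+\nabla H(w)^\top\mu+\nu$, the following hold.
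\begin{enumerate}[(i)]
\item If $H(w)=0$, $v=0$, and $\nu$ is a limiting, regular or proximal normal to $K$ at $w$, then $x$ is M-, S- or P-stationary, respectively.
\item If $\nu\in\N_K(w)$, then $\pi(w)\le(1+\|\nabla G(x)\|)\|v\|+\|e(w)\|+\|H(w)\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating $\phi(x,G(x))=f(x)$ gives $e(x,G(x))=0$. Under Assumption~\ref{ass:lip}, $e$ is locally Lipschitz, and the bound follows from $\|w-(x,G(x))\|=\|H(w)\|$. Since $\nabla H(w)^\top\mu=(\nabla G(x)^\top\mu,-\mu)$, the blocks of $v$ and $\nu$ satisfy
\[
\nabla f(x)+\nabla G(x)^\top\nu_s+\nu_x=v_x+\nabla G(x)^\top v_s+e(w).
\]
This identity yields (i) and (ii).
\end{proof}

\section{Algorithm}\label{sec:alg}

We first describe a \emph{projected gradient step} for a $C^1$ function $\Psi$ at a point $y\in K$. For $t=1,\frac12,\frac14,\dots$, pick any trial point $y^+\in P_K(y-t\nabla\Psi(y))$ and let $d:=\|y^+-y\|$. Accept the first trial for which
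\begin{equation}\label{eq:accept}
\Psi(y^+)\le\Psi(y)-\frac{d^2}{4t}\qquad\text{and}\qquad\|\nabla\Psi(y^+)-\nabla\Psi(y)\|\le\frac dt ,
\end{equation}
and return $y^+$ together with $v:=\nabla\Psi(y^+)-\nabla\Psi(y)-(y^+-y)/t$. If no trial is ever accepted, we set $y^+:=y$, $v:=0$ and $t:=1$ by convention. Part (i) of the next lemma shows that this cannot happen when $\nabla\Psi$ is locally Lipschitz. Part (ii) adapts an argument of Olikier and Waldspurger \cite{OW} to varying objectives.

\begin{lemma}\label{lem:pg}
\begin{enumerate}[(i)]
\item Every trial satisfies $d\le2t\|\nabla\Psi(y)\|$, and $d$ is nondecreasing in $t$. A trial satisfies \eqref{eq:accept} if $\|\nabla\Psi(u)-\nabla\Psi(y)\|\le d/(4t)$ for all $u$ on the segment $[y,y^+]$.
\item Let $\Psi_i$ be $C^1$ functions with $\nabla\Psi_i\to\nabla\Psi$ locally uniformly, let $y_i\to\bar y$ in $K$, and suppose that $-\nabla\Psi(\bar y)\notin\N_K(\bar y)$. Then the steps for $\Psi_i$ at $y_i$ satisfy $\liminf_i\|y_i^+-y_i\|>0$.
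\end{enumerate}
\end{lemma}

\begin{proof}
(i) A trial point minimizes $\langle\nabla\Psi(y),u-y\rangle+\|u-y\|^2/(2t)$ over $u\in K$. Comparison with $u=y$ gives $\langle\nabla\Psi(y),y^+-y\rangle\le-d^2/(2t)$. This implies the bound on $d$ and, by the mean value theorem, the last claim. If $t<t'$ have trial lengths $d$ and $d'$, adding the two minimality inequalities gives $(d^2-d'^2)(1/t-1/t')\le0$.

(ii) Put $g:=\nabla\Psi(\bar y)$, $g_i:=\nabla\Psi_i(y_i)$ and $\Gamma:=\|g\|+1$. There are $\gamma>0$ and points $z\in K$ arbitrarily close to $\bar y$ with $\langle g,z-\bar y\rangle<-2\gamma\|z-\bar y\|$. Choose $\rho>0$ such that, for large $i$, any two values of $\nabla\Psi_i$ on $B_\rho(\bar y)$ differ by at most $\gamma^2/(4\Gamma)$. Fix such a point $z$ with $\sigma:=\|z-\bar y\|\le\min\{\gamma,\gamma\rho/(4\Gamma)\}$. For large $i$, every trial with $t\ge\sigma/(2\gamma)$ satisfies
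\[
\langle g_i,y^+-y_i\rangle\le\langle g_i,z-y_i\rangle+\frac\gamma\sigma\|z-y_i\|^2<-\gamma\sigma ,
\]
and hence $d\ge\gamma\sigma/\Gamma$. The interval $(\sigma/(2\gamma),\sigma/\gamma]$ contains one of the trial step sizes. For that step size, $d\le2t\Gamma\le\rho/2$ and $d/(4t)\ge\gamma^2/(4\Gamma)$, so \eqref{eq:accept} holds by (i). The search therefore ends with some $t\ge\sigma/(2\gamma)$, and $\|y_i^+-y_i\|\ge\gamma\sigma/\Gamma$.
\end{proof}

For an accepted trial, $v-\nabla\Psi(y^+)$ is a proximal normal at $y^+$. If no trial is accepted, then $-\nabla\Psi(y)\in\N_K(y)$, by part (ii) applied to constant sequences. In both cases,
\begin{equation}\label{eq:step}
\begin{gathered}
v\in\nabla\Psi(y^+)+\N_K(y^+),\qquad \|v\|\le\frac{2d}t,\\
\Psi(y)-\Psi(y^+)\ge\frac{d^2}{4t}\ge\max\Bigl\{\frac{d^2}4,\ \frac{\|v\|\,d}8,\ \frac{t\|v\|^2}{16}\Bigr\}.
\end{gathered}
\end{equation}

The method is stated as Algorithm~\ref{alg}. An iteration $k$ is called \emph{continuing} if $k\ge1$ and iteration $k-1$ was successful. In that case $z^k=w^k$, $\lambda^k=\mu^k$ and $\beta_k=\beta_{k-1}$.

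\begin{algorithm}[ht]
\caption{A multiplier-corrected constraint dissolving method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\beta_0\ge1$, $\tau>1$ and $w^0\in K$. Set $z^0:=w^0$ and $\lambda^0:=0$.
\FOR{$k=0,1,2,\dots$}
\STATE Set $\theta_k:=\beta_k^{1/6}$, $\Psi_k:=L_{\beta_k}(\cdot,\lambda^k)$ and $y^0:=z^k$.
\STATE For $j=1,2,\dots$, obtain $(y^j,v^j)$ from a projected gradient step for $\Psi_k$ at $y^{j-1}$, until
\begin{equation}\label{eq:stop}
\theta_k\|v^j\|\le\min\Bigl\{1,\ \|H(y^j)\|+\sqrt{\Psi_k(z^k)-\Psi_k(y^j)}\Bigr\}.
\end{equation}
\STATE Set $w^{k+1}:=y^j$ and $\mu^{k+1}:=\lambda^k+\beta_kH(w^{k+1})$.
\STATE Set $a_{k+1}:=\beta_k\|H(w^{k+1})\|^2$ and $\Delta_{k+1}:=\Psi_k(z^k)-\Psi_k(w^{k+1})$.
\STATE Call iteration $k$ \emph{successful} if $\|\mu^{k+1}\|\le\theta_k$ and, in case $k$ is continuing, also
\begin{equation}\label{eq:test}
a_{k+1}\le\tfrac12a_k+\tfrac18(\Delta_k+\Delta_{k+1}).
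\end{equation}
\IF{iteration $k$ is successful}
\STATE Set $\beta_{k+1}:=\beta_k$, $\lambda^{k+1}:=\mu^{k+1}$ and $z^{k+1}:=w^{k+1}$.
\ELSE
\STATE Set $\beta_{k+1}:=\tau\beta_k$ and $\lambda^{k+1}:=0$. Let $z^{k+1}$ minimize $h_{\beta_{k+1}}$ over $\{w^{k+1},w^0\}$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
For $\lambda^k=0$ the subproblem is the one in \cite{LSJ}. The main change in the penalty update is the term $\Delta_k+\Delta_{k+1}$ in \eqref{eq:test}: feasibility need not improve while the merit function still decreases. Several other ingredients are borrowed. The multiplier update is that of Hestenes and Powell, and inner tolerances proportional to the violation are classical \cite{Bertsekas}. Dost\'al \cite{Dostal} also ties the penalty update to the change of the augmented Lagrangian. Safeguards that grow with the penalty parameter are studied in \cite{BDM}, and the restart at $w^0$ follows Lu and Zhang \cite{LZ}. We have not optimized the numerical constants.
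\end{remark}

We begin with the inner loop.

\begin{lemma}\label{lem:inner}
\begin{enumerate}[(i)]
\item If the inner loop of iteration $k$ does not stop, then $\|y^j\|\to\infty$.
\item If it stops with $\Delta_{k+1}\le1$, then $\|w^{k+1}-z^k\|\le18\,\theta_k\sqrt{\Delta_{k+1}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t_j$ be the step sizes, $d_j:=\|y^j-y^{j-1}\|$ and $\delta_j:=\Psi_k(z^k)-\Psi_k(y^j)$. If \eqref{eq:stop} fails at $j$, then $v^j\neq0$, and so $\delta_j>0$ by \eqref{eq:step}.

(i) Suppose that the loop is infinite and that a subsequence of $\{y^{j-1}\}$ converges. Then the monotone sequence $\{\delta_j\}$ converges, so $d_j^2/t_j\to0$. On the other hand,
\[
2d_j/t_j\ge\|v^j\|\ge c:=\min\{1,\sqrt{\delta_1}\}/\theta_k>0 .
\]
Hence $t_j\to0$, and for large $j$ the trial with step size $2t_j$ was rejected. By Lemma~\ref{lem:pg}(i), its length $\hat d_j$ satisfies $\hat d_j/(8t_j)\ge c/16$, and $\hat d_j\to0$ along the subsequence. Since $\nabla\Psi_k$ is continuous, the same lemma shows that these trials eventually satisfy \eqref{eq:accept}. This is a contradiction.

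(ii) For every $j$ except the last, $\theta_k\|v^j\|>\sqrt{\delta_j}$. Then \eqref{eq:step} gives
\[
d_j\le8\theta_k\frac{\delta_j-\delta_{j-1}}{\sqrt{\delta_j}}\le16\theta_k\bigl(\sqrt{\delta_j}-\sqrt{\delta_{j-1}}\bigr).
\]
The last step has length at most $2\sqrt{\Delta_{k+1}}$. Summing and using $\theta_k\ge1$ proves the claim.
\end{proof}

By construction, $\|\lambda^k\|\le\theta_k$ for all $k$, and every completed iteration satisfies
\begin{multline}\label{eq:out}
\dist\bigl(0,\ \nabla\phi(w^{k+1})+\nabla H(w^{k+1})^\top\mu^{k+1}+\N_K(w^{k+1})\bigr)\\
\le\theta_k^{-1}\min\bigl\{1,\ \|H(w^{k+1})\|+\sqrt{\Delta_{k+1}}\bigr\}.
\end{multline}
The test \eqref{eq:test} produces a Lyapunov sequence. For continuing $k$, define
\[
V_k:=L_{\beta_k}(w^k,\lambda^k)+2a_k+\tfrac12\Delta_k .
\]

\begin{lemma}\label{lem:descent}
If iteration $k$ is continuing and successful, then
\begin{equation}\label{eq:descent}
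V_{k+1}\le V_k-\tfrac18(a_k+\Delta_k+\Delta_{k+1}).
\end{equation}
Moreover, every inner iterate $y$ of any iteration $k$ satisfies
\begin{equation}\label{eq:level}
\phi(y)+\frac{\beta_k}4\|H(y)\|^2\le h_{\beta_k}(w^0)+4 .
\end{equation}
\end{lemma}

\begin{proof}
For successful $k$ we have $L_{\beta_k}(w^{k+1},\lambda^{k+1})=\Psi_k(z^k)-\Delta_{k+1}+a_{k+1}$, and thus
\[
V_{k+1}=\Psi_k(z^k)+3a_{k+1}-\tfrac12\Delta_{k+1}.
\]
If $k$ is continuing, then $\Psi_k(z^k)=V_k-2a_k-\frac12\Delta_k$. Inserting \eqref{eq:test} gives $V_{k+1}\le V_k-\frac12a_k-\frac18(\Delta_k+\Delta_{k+1})$, which implies \eqref{eq:descent}.

If $k$ is not continuing, then $\lambda^k=0$ and $\Psi_k(z^k)\le h_{\beta_k}(w^0)$. If such an iteration is successful, then $a_{k+1}=\|\mu^{k+1}\|^2/\beta_k\le1$, and hence $V_{k+1}\le h_{\beta_k}(w^0)+3$. Together with \eqref{eq:descent}, this shows that $\Psi_k(y)\le\Psi_k(z^k)\le h_{\beta_k}(w^0)+3$ in every iteration. Now \eqref{eq:level} follows from $\langle\lambda^k,H(y)\rangle\ge-\frac{\beta_k}4\|H(y)\|^2-\|\lambda^k\|^2/\beta_k$ and $\|\lambda^k\|^2\le\beta_k$.
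\end{proof}

The next result is the core of the analysis. It shows that a large penalty parameter is never increased near a stable point, regardless of where the earlier iterates were.

\begin{proposition}\label{prop:success}
Let $\bar w\in K$, and let \eqref{eq:stable} hold with $U=B_{2\rho}(\bar w)$ for some $\rho\in(0,1]$. Put $\Gamma:=1+\max_U(\|\nabla\phi\|+2\|H\|)$. Then iteration $k$ is successful whenever
\[
w^{k+1}\in B_\rho(\bar w)\qquad\text{and}\qquad\theta_k>\max\{\kappa\Gamma,\ 102/\rho,\ 8\sqrt\kappa\}.
\]
\end{proposition}

\begin{proof}
Write $\theta:=\theta_k$ and $a:=a_{k+1}$. By \eqref{eq:mubound} and \eqref{eq:out}, $\|\mu^{k+1}\|\le\kappa\Gamma<\theta$, which is the first requirement for success. It also gives
\begin{equation}\label{eq:a}
\theta^3\sqrt a=\beta_k\|H(w^{k+1})\|=\|\mu^{k+1}-\lambda^k\|\le2\theta .
\end{equation}
Suppose that $k$ is continuing and that \eqref{eq:test} fails. Then $a>0$, $a_k<2a$ and $\Delta_k,\Delta_{k+1}<8a\le32\theta^{-4}\le1$. Lemma~\ref{lem:inner}(ii) and \eqref{eq:a} yield
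\[
\|w^{k+1}-w^k\|\le51\,\theta\sqrt a\le102/\theta<\rho ,
\]
so $w^k\in U$. For $i\in\{k,k+1\}$, \eqref{eq:out} gives $r(w^i,\mu^i)\le2\sqrt{a_i}+\sqrt{\Delta_i}\le6\sqrt a$. Since $\lambda^k=\mu^k$, we conclude from \eqref{eq:stable} that
\[
\theta^3\sqrt a=\|\mu^{k+1}-\mu^k\|\le\kappa(12+51\theta)\sqrt a\le63\,\kappa\theta\sqrt a .
\]
This contradicts $\theta^2>64\kappa$.
\end{proof}

We can now state the main theorem. It refers to the stationarity condition for minimizing $\frac12\|H\|^2$ over $K$, namely
\begin{equation}\label{eq:violation}
0\in\nabla H(\bar w)^\top H(\bar w)+\Nl_K(\bar w).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:basic} hold, let $\A$ be admissible, and let $\{w^k\}$ be an infinite sequence generated by Algorithm~\ref{alg}.
\begin{enumerate}[(i)]
\item Every accumulation point $\bar w=(\bar x,\bar s)$ satisfies \eqref{eq:violation}, and it is feasible if $H(w^0)=0$. If $\bar w$ is feasible, then $\bar x$ is AM-stationary. If $\bar w$ is stable, then it is feasible and $\bar x$ is M-stationary.
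\item If $\beta_k\to\infty$, then the outputs $w^{k+1}$ of the unsuccessful iterations have no stable accumulation point. In particular, $\{\beta_k\}$ is eventually constant if $\{w^k\}$ is bounded and its accumulation points are stable.
\item If $\{\beta_k\}$ is eventually constant, then every accumulation point $\bar w=(\bar x,\bar s)$ is feasible and $\bar x$ is S-stationary. Under Assumption~\ref{ass:lip}, $\bar x$ is P-stationary.
\item If $\{\beta_k\}$ is eventually constant, $\{w^k\}$ has an accumulation point, and $f$, $G$, $\A$, $C$ and $D$ are semialgebraic, then the whole sequence $\{(w^k,\lambda^k)\}$ converges.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (ii) is immediate from Proposition~\ref{prop:success}. We prove (iii), (i) and (iv) in this order.

(iii) For large $k$, every iteration is continuing and successful, $\beta_k=\beta$, and $\|\lambda^k\|\le\beta^{1/6}$. Choose an infinite index set $\mathcal K$ with $(w^k,\lambda^k)\to_{\mathcal K}(\bar w,\bar\lambda)$. The sequence $\{V_k\}$ is eventually nonincreasing, and it is bounded below along $\mathcal K$. Hence \eqref{eq:descent} gives $\sum_k(a_k+\Delta_k)<\infty$. In particular, $H(\bar w)=0$.

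Let $u^k$ be the result of the first inner step of iteration $k$. By \eqref{eq:step}, $\|u^k-w^k\|^2\le4\Delta_{k+1}\to0$. With $\Psi:=L_\beta(\cdot,\bar\lambda)$, we have $\nabla\Psi_k\to_{\mathcal K}\nabla\Psi$ locally uniformly. Lemma~\ref{lem:pg}(ii) therefore shows that
\[
-\nabla\Psi(\bar w)=-\nabla\phi(\bar w)-\nabla H(\bar w)^\top\bar\lambda\in\N_K(\bar w).
\]
Now let Assumption~\ref{ass:lip} hold. For $k\in\mathcal K$, the points $w^k$ and all trial points of the first step lie in one ball, on which the $\nabla\Psi_k$ have a common Lipschitz constant $\ell\ge1$. Every $t\le1/(4\ell)$ passes \eqref{eq:accept} by Lemma~\ref{lem:pg}(i), so the accepted step sizes lie in $[1/(8\ell),1]$. Let $\bar t$ be one of their accumulation points along $\mathcal K$. Since $P_K$ has a closed graph, $\bar w\in P_K(\bar w-\bar t\,\nabla\Psi(\bar w))$, so $-\nabla\Psi(\bar w)\in\Np_K(\bar w)$. Lemma~\ref{lem:transfer}(i) gives both claims.

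(i) By (iii), we may assume that $\beta_k\to\infty$. Let $w^{k+1}\to_{\mathcal K}\bar w$. As $\lambda^k/\beta_k\to0$, we have $\mu^{k+1}/\beta_k\to_{\mathcal K}H(\bar w)$. Dividing \eqref{eq:out} by $\beta_k$ and passing to the limit gives \eqref{eq:violation}. If $H(w^0)=0$, the right-hand side of \eqref{eq:level} equals $f(x^0)+4$, which forces $H(\bar w)=0$. If $H(\bar w)=0$, then $\pi(w^{k+1})\to_{\mathcal K}0$ by \eqref{eq:out} and Lemma~\ref{lem:transfer}(ii).

If $\bar w$ is stable, then $\{\mu^{k+1}\}_{k\in\mathcal K}$ is bounded by \eqref{eq:mubound}, and so $H(\bar w)=0$. Passing to a subsequential limit in \eqref{eq:out} and applying Lemma~\ref{lem:transfer}(i) shows that $\bar x$ is M-stationary.

(iv) We follow the Kurdyka--\L ojasiewicz scheme of \cite{ABS,BST} and keep the notation of (iii). With the indicator function $\iota_K$, put
\[
E(w,\lambda,\sigma):=L_\beta(w,\lambda)+2\beta\|H(w)\|^2+\tfrac12\sigma^2+\iota_K(w).
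\]
Let $\zeta^k:=(w^k,\lambda^k,\sqrt{\Delta_k})$, $\bar\zeta:=(\bar w,\bar\lambda,0)$ and $b_k:=(a_k+\Delta_k+\Delta_{k+1})^{1/2}$. For large $k$ we have $E(\zeta^k)=V_k\downarrow E(\bar\zeta)$ and $V_k-V_{k+1}\ge b_k^2/8$. There is $c>0$ such that, for large $k$,
\[
\|\zeta^{k+1}-\zeta^k\|\le cb_k,\qquad\text{and}\qquad\dist(0,\partial E(\zeta^k))\le cb_k\ \text{ if }\zeta^k\in B_1(\bar\zeta).
\]
The first bound follows from Lemma~\ref{lem:inner}(ii) and from $\|\lambda^{k+1}-\lambda^k\|^2=\beta a_{k+1}\le\beta b_k^2$. The second follows from \eqref{eq:out}, because the limiting subdifferential is
\[
\partial E(w,\lambda,\sigma)=\bigl(\nabla\phi(w)+\nabla H(w)^\top(\lambda+5\beta H(w))+\Nl_K(w)\bigr)\times\{H(w)\}\times\{\sigma\}.
\]

If $V_k=E(\bar\zeta)$ for some large $k$, then $b_i=0$ for all $i\ge k$, and the sequence is eventually constant. Otherwise we use the \L ojasiewicz inequality for semialgebraic functions \cite{BDL}. It provides $\rho\in(0,1]$ and a concave function $\psi(t)=c't^\alpha$, with $c'>0$ and $\alpha\in(0,1]$, such that $\psi'(V_k-E(\bar\zeta))\,cb_k\ge1$ for all large $k$ with $\zeta^k\in B_\rho(\bar\zeta)$. Write $\psi_k:=\psi(V_k-E(\bar\zeta))$. For these $k$, concavity gives $\psi_k-\psi_{k+1}\ge b_k/(8c)$, and thus
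\[
\|\zeta^{k+1}-\zeta^k\|\le8c^2(\psi_k-\psi_{k+1}).
\]
Take a large $k\in\mathcal K$ with $\|\zeta^k-\bar\zeta\|+8c^2\psi_k<\rho$. By induction, all later iterates stay in $B_\rho(\bar\zeta)$, and their steps are summable.
\end{proof}

The second theorem bounds the total work, including all inner iterations and line searches.

\begin{theorem}\label{thm:complexity}
Let Assumptions~\ref{ass:basic} and~\ref{ass:lip} hold, and let $\Omega\subset K$ be compact. Consider the runs of Algorithm~\ref{alg} whose inner iterates lie in $\Omega$. Suppose that
\begin{enumerate}[(a)]
\item every point of $\Omega$ that satisfies \eqref{eq:violation} is stable, or
\item every feasible point of $\Omega$ is stable, and only runs with $H(w^0)=0$ are considered.
\end{enumerate}
Then there is a constant $c$, depending only on the problem, $\A$, $\Omega$, $\beta_0$ and $\tau$, with the following property. In each such run, $\beta_k\le c$ for all $k$, every projected gradient step uses at most $c$ trials, and
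\[
\sum_y\pi(y)^2\le c ,
\]
where $y$ ranges over the results of all projected gradient steps. In particular, an $\varepsilon$-stationary point is reached after $O(\varepsilon^{-2})$ projections onto $C$ and $D$ and evaluations of $\phi$, $G$ and their first derivatives.
\end{theorem}

\begin{proof}
All inner loops stop by Lemma~\ref{lem:inner}(i). Suppose that there is a sequence of unsuccessful iterations, possibly from different runs, whose penalty parameters tend to infinity. We may assume that their outputs converge to some $\bar w\in\Omega$. As in the proof of Theorem~\ref{thm:main}(i), \eqref{eq:out} shows that $\bar w$ satisfies \eqref{eq:violation}, and in case (b) \eqref{eq:level} shows that $\bar w$ is feasible. So $\bar w$ is stable, which contradicts Proposition~\ref{prop:success}. Hence $\beta_k$ and $\lambda^k$ are uniformly bounded, and there is a uniform bound $p$ on the number of unsuccessful iterations in a run.

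It follows that $a_k$, $\Delta_k$ and $|V_k|$ are bounded by a constant $c_1$. By Lemma~\ref{lem:pg}(i), $\Omega$ and all trial points lie in a fixed ball, on which the $\nabla\Psi_k$ have a common Lipschitz constant $\ell\ge1$. Thus every accepted step size is at least $1/(8\ell)$, which bounds the number of trials.

Inequality \eqref{eq:descent} holds for all $k\ge1$ with at most $2p$ exceptions, and it telescopes over at most $p+1$ blocks of consecutive indices. Therefore
\[
\sum_{k\ge1}(a_k+\Delta_k)\le c_2:=16(p+1)c_1+4pc_1 .
\]
By \eqref{eq:step}, the sum of $\|v\|^2$ over all steps is at most $128\,\ell c_2$. If a step with result $(y,v)$ ends the inner loop of iteration $k$, then $\|H(y)\|^2\le a_{k+1}$. Otherwise $\min\{1,\|H(y)\|\}<\theta_k\|v\|$ by \eqref{eq:stop}. Since $H$ is bounded on $\Omega$, the sum of $\|H(y)\|^2$ is uniformly bounded as well. Finally, $\pi(y)=O(\|v\|+\|H(y)\|)$ on $\Omega$ by Lemma~\ref{lem:transfer}.
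\end{proof}

The order $\varepsilon^{-2}$ is that of gradient descent for unconstrained problems, where no better dimension-free bound is possible \cite{CDHS}.

\section{Verification of stability for nonconvex sets}\label{sec:impl}

A constraint dissolving mapping corrects the violation along directions tangent to $K$. Our first criterion shows that such directions only have to exist. Algorithm~\ref{alg} never computes them. The proof uses a multiplier function in the manner of Fletcher \cite{Fletcher}.

\begin{proposition}\label{prop:field}
Let Assumption~\ref{ass:lip} hold, and let $U$ be an open neighborhood of $\bar w\in K$. Suppose that $T:K\cap U\to\R^{(n+m)\times m}$ is Lipschitz continuous, that $\nabla H(\bar w)T(\bar w)$ is invertible, and that $T(w)^\top\N_K(w)=\{0\}$ for all $w\in K\cap U$. Then $\bar w$ is stable.
\end{proposition}

\begin{proof}
Near $\bar w$, the field $T_0:=T(\nabla H\,T)^{-1}$ is Lipschitz and satisfies $\nabla H\,T_0=I_m$. By continuity, $T_0(w)^\top\Nl_K(w)=\{0\}$. Applying $T_0(w)^\top$ to the set in the definition of $r$ gives
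\begin{equation}\label{eq:Lambda}
\|\mu-\Lambda(w)\|\le\|T_0(w)\|\,r(w,\mu),\qquad\text{where }\Lambda(w):=-T_0(w)^\top\nabla\phi(w).
\end{equation}
Since $\Lambda$ is Lipschitz near $\bar w$, the triangle inequality yields \eqref{eq:stable}.
\end{proof}

\subsection{Sets with a projective mapping}

A point $w\in K$ is \emph{nondegenerate} if $\nabla H(w)^\top\mu\in\Span\Nl_K(w)$ implies $\mu=0$.

\begin{assumption}\label{ass:Q}
The mapping $G$ is $C^2$, and all feasible points of \eqref{Ps} are nondegenerate. There is a $C^1$ matrix field $\Q$ on a neighborhood of $K$ such that, for $w\in K$, the matrix $\Q(w)$ is symmetric positive semidefinite with kernel $\Span\Nl_K(w)$.
\end{assumption}

The hypotheses of \cite[Theorem~4.5]{LSJ} contain Assumption~\ref{ass:Q}. They also require that $C$ is convex and that \emph{all} points of $K$ are nondegenerate. For $\alpha>0$, the mapping used there is
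\begin{equation}\label{eq:AQ}
\begin{gathered}
\A(w):=w-J(w)H(w),\qquad J:=\Q\nabla H^\top M^{-1},\\
M:=M_0+\alpha\|H\|^2I_m,\qquad M_0:=\nabla H\,\Q\,\nabla H^\top .
\end{gathered}
\end{equation}
On $K$, the matrix $M_0$ is positive semidefinite, and it is definite at nondegenerate points. Under Assumption~\ref{ass:Q}, $J$ is therefore $C^1$ near $K$. After multiplying $J$ by a smooth cutoff function that equals one near $K$, we may regard $\A$ as an admissible mapping on $\R^{n+m}$.

The next result does not need Assumption~\ref{ass:lip}. Its main estimate comes from the proof of \cite[Lemma~4.4]{LSJ}.

\begin{proposition}\label{prop:Q}
Let Assumptions~\ref{ass:basic} and~\ref{ass:Q} hold, and let $\A$ be given by \eqref{eq:AQ}. Then every nondegenerate point $\bar w\in K$ is stable.
\end{proposition}

\begin{proof}
On $K$ near $\bar w$, the continuous field $T_0:=\Q\nabla H^\top M_0^{-1}$ satisfies $\nabla H\,T_0=I_m$ and $T_0^\top\Nl_K=\{0\}$. Thus \eqref{eq:Lambda} holds. For $\xi\in\R^m$, differentiating \eqref{eq:AQ} gives
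\[
\nabla\A\,T_0\xi=(T_0-J)\xi-\bigl(\mathrm DJ[T_0\xi]\bigr)H,\qquad\text{where }T_0-J=\alpha\|H\|^2\,T_0M^{-1}.
\]
Hence $\|\nabla\A\,T_0\|=O(\|H\|)$ near $\bar w$. As $\nabla\phi=\nabla\A^\top(\nabla f(\A_x),0)$, we get $\|\Lambda\|=O(\|H\|)$. Now \eqref{eq:Lambda} yields $\|\mu\|\le\kappa\,r(w,\mu)$ near $\bar w$ for some $\kappa$, which implies \eqref{eq:stable}.
\end{proof}

\begin{corollary}\label{cor:source}
Let Assumptions~\ref{ass:basic} and~\ref{ass:Q} hold. Suppose that all points of $K$ are nondegenerate, or that $H(w^0)=0$. Let $\{w^k\}$ be an infinite sequence generated by Algorithm~\ref{alg} with the mapping \eqref{eq:AQ}.
\begin{enumerate}[(i)]
\item Every accumulation point $(\bar x,\bar s)$ is feasible, and $\bar x$ is M-stationary.
\item If $\{w^k\}$ is bounded, then $\{\beta_k\}$ is eventually constant and every such $\bar x$ is S-stationary.
\end{enumerate}
If $\nabla f$ is locally Lipschitz, both statements also hold with $\A$ equal to the identity, and then $\bar x$ is P-stationary in (ii).
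\end{corollary}

\begin{proof}
Every accumulation point is nondegenerate. In the case $H(w^0)=0$, this is because it is feasible by Theorem~\ref{thm:main}(i). It is therefore stable, by Proposition~\ref{prop:Q} for the mapping \eqref{eq:AQ}, and by Proposition~\ref{prop:field} with $T=\Q\nabla H^\top$ for the identity. Now apply Theorem~\ref{thm:main}.
\end{proof}

Part (i) is the conclusion of \cite[Theorem~4.5]{LSJ}. The alternative of a feasible start matters, because nondegeneracy on all of $K$ fails whenever $D$ is compact and $C\ne\R^m$ is convex. To see this, take a nonzero normal $\mu$ to $C$ at a boundary point $s$ and a maximizer $x$ of $\langle\mu,G\rangle$ over $D$. Then $\nabla H(x,s)^\top\mu\in\Span\Nl_K(x,s)$. The next example shows that part (ii) is false for the algorithm of \cite{LSJ}.

\begin{example}
Let $D=\{x\in\R^3:x_1,x_2\ge0,\ x_1x_2=0\}$, $G(x)=x_3$, $C=\{0\}$ and $f(x)=x_1^2+(x_2-1)^2$. With $\Q=\operatorname{diag}(x_1^2,x_2^2,1,0)$, all hypotheses of \cite[Theorem~4.5]{LSJ} hold, and $\phi(w)=f(x)$. Since $-\nabla f(0)=(0,2,0)\in\Nl_D(0)$, the origin is M-stationary for every subproblem. So the constant sequence $w^k=0$ is a valid run of \cite[Algorithm~1]{LSJ}, although $(0,1,0)$ is a feasible descent direction.
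\end{example}

\subsection{Unions of polyhedra}

For these sets, the span of the normal cone can be replaced by the set of differences of two normals.

\begin{proposition}\label{prop:poly}
Let Assumption~\ref{ass:lip} hold, and let $C$ and $D$ be finite unions of convex polyhedra. Let $\bar w\in K$ and $N:=\Nl_K(\bar w)$. If $\nabla H(\bar w)^\top\mu\in N-N$ implies $\mu=0$, then $\bar w$ is stable.
\end{proposition}

\begin{proof}
The mapping $\N_K$ takes finitely many values on $K$, all of them polyhedral cones. The cone $N$ is the union of those that are taken arbitrarily close to $\bar w$. Hence $N-N$ is a closed cone, and $\Nl_K(w)\subset N$ for $w$ near $\bar w$. By compactness of the unit sphere, there are $\gamma>0$ and a small ball $U$ around $\bar w$ such that
\[
\gamma\|\mu\|\le\|\nabla H(w)^\top\mu+\nu-\nu'\|\qquad\forall\,w\in U,\ \ \mu\in\R^m,\ \ \nu,\nu'\in N .
\]
Let $w,w'\in K\cap U$, and let $\nu,\nu'\in N$ attain the distances in $r(w,\mu)$ and $r(w',\mu')$. If $\ell$ is a Lipschitz constant of $\nabla\phi$ and $\nabla H$ on $U$, we obtain
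\begin{align*}
\gamma\|\mu'\|&\le r(w',\mu')+\|\nabla\phi(w')\|,\\
\gamma\|\mu-\mu'\|&\le r(w,\mu)+r(w',\mu')+\ell(1+\|\mu'\|)\|w-w'\| .
\end{align*}
Inserting the first bound into the second gives \eqref{eq:stable}, because $U$ is bounded.
\end{proof}

\begin{example}\label{ex:sparse}
Let $D=\{x\in\R^3:\|x\|_0\le2\}$, $G(x)=x_1+x_2+x_3$ and $C=\{0\}$. The cone $\Nl_D(0)$ is the union of the coordinate axes, and no difference of two of its elements is a nonzero multiple of $(1,1,1)$. So the origin is stable under Assumption~\ref{ass:lip}. It is not nondegenerate, since $\Span\Nl_K(0)=\R^4$.

In fact, this problem has no constraint dissolving mapping in the sense of \cite[Definition~2.4]{LSJ}. That definition requires $\nabla\A(0)^\top$ to fix $\Nl_K(0)$, which forces $\nabla\A(0)=I_4$. It also requires $\nabla\A(0)^\top\nabla H(0)^\top=0$, which is then impossible.
\end{example}

\subsection{Semialgebraic sets}

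For general sets no formula for $\Q$ is available, and $\Q$ need not exist. We obtain the field in Proposition~\ref{prop:field} from Lipschitz stratifications, a notion due to Mostowski. The following statement combines the existence theorem of Parusi\'nski \cite{Par88,Par94}, in the definable form of Nguyen and Valette \cite{NV}, with the extension property \cite[Proposition~1.5]{Par88}.

\begin{theorem}[\cite{NV,Par88,Par94}]\label{thm:strat}
Every compact semialgebraic set $X$ has a filtration $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^q=X$ by closed semialgebraic sets with the following properties.
\begin{enumerate}[(i)]
\item Each $X^j\setminus X^{j-1}$ is empty or a $C^1$ submanifold of dimension $j$.
\item Call a vector field on a subset of $X$ compatible if it is tangent to these submanifolds. If $W$ is compact and $X^{j-1}\subset W\subset X^j$, then every compatible Lipschitz field on $W$ extends to a compatible Lipschitz field on $X^j$.
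\end{enumerate}
\end{theorem}

Let $(\mathrm P_b)$ denote problem \eqref{P} with $G$ replaced by $G+b$, where $b\in\R^m$.

\begin{theorem}\label{thm:generic}
Let $C$ and $D$ be closed semialgebraic sets. Let $G$ be either $C^\infty$, or semialgebraic with locally Lipschitz Jacobian. Then there is a Lebesgue null set $Z\subset\R^m$, depending only on $G$, $C$ and $D$, with the following property. For $b\notin Z$, all feasible points of the slack formulation of $(\mathrm P_b)$ are stable, for every objective and every admissible mapping that satisfy Assumption~\ref{ass:lip}. If $G$ is semialgebraic, then $Z$ is semialgebraic of dimension less than $m$.
\end{theorem}

\begin{proof}
The map $\Phi(w):=w/\sqrt{1+\|w\|^2}$ is a semialgebraic $C^\infty$ diffeomorphism onto the open unit ball. Apply Theorem~\ref{thm:strat} to the closure $X$ of $\Phi(K)$. Since $K$ is closed, the sets $S_j:=\Phi^{-1}(X^j\setminus X^{j-1})$ partition $K$ into semialgebraic $C^1$ manifolds.

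We claim that every vector $\xi$ tangent to $S_j$ at a point $\bar w$ extends to a locally Lipschitz field on $K$ that is tangent to all $S_i$. On $W:=X^{j-1}\cup\{\Phi(\bar w)\}$, consider the field that vanishes on $X^{j-1}$ and equals $\nabla\Phi(\bar w)\xi$ at $\Phi(\bar w)$. It is compatible, and it is Lipschitz because $X^{j-1}$ is closed. Extend it successively to $X^j,X^{j+1},\dots,X^q$ and pull it back by $\Phi$. This proves the claim.

Next, split each $S_j$ into finitely many semialgebraic $C^\infty$ manifolds $S$ on which $H$ is $C^\infty$; see \cite{BCR}. Let $Z$ consist of all $b$ such that $-b$ is a critical value of one of the restrictions $H|_S$. By Sard's theorem, $Z$ is a null set. If $G$ is semialgebraic, so is $Z$, and hence $\dim Z<m$.

Now let $b\notin Z$, and let $\bar w\in S\subset S_j$ satisfy $H(\bar w)+b=0$. Then $\nabla H(\bar w)$ maps the tangent space of $S$, and thus that of $S_j$, onto $\R^m$. Choose tangent vectors $\xi_1,\dots,\xi_m$ that are mapped to the unit vectors, and let the columns of $T$ be their extensions. Then $\nabla H(\bar w)T(\bar w)=I_m$. At a point $w\in S_i$, every regular normal to $K$ is orthogonal to the tangent space of the manifold $S_i\subset K$. Hence $T(w)^\top\N_K(w)=\{0\}$. The shift does not change $\nabla H$, so Proposition~\ref{prop:field} applies to $(\mathrm P_b)$.
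\end{proof}

For a single semialgebraic constraint, such as a budget constraint, only finitely many right-hand sides are excluded. We arrive at a result that makes no assumption on the iterates.

\begin{corollary}\label{cor:generic}
In the setting of Theorem~\ref{thm:generic}, let $b\notin Z$. Let $f$ have a locally Lipschitz gradient and bounded sublevel sets on $D$. Apply Algorithm~\ref{alg} to $(\mathrm P_b)$ from a feasible point, with $\A$ equal to the identity. Then:
\begin{enumerate}[(i)]
\item all inner loops stop, the iterates are bounded, and $\{\beta_k\}$ is eventually constant;
\item every accumulation point of $\{x^k\}$ is feasible and P-stationary;
\item an $\varepsilon$-stationary point is reached after $O(\varepsilon^{-2})$ projections onto $C$ and $D$ and evaluations of $f$, $G$, $\nabla f$ and $\nabla G$;
\item if $f$ and $G$ are semialgebraic, the whole sequence converges.
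\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:level}, all inner iterates lie in the compact set
\[
\Omega:=\bigl\{(x,s)\in K:\ f(x)+\tfrac14\|G(x)+b-s\|^2\le f(x^0)+4\bigr\}.
\]
Its feasible points are stable by Theorem~\ref{thm:generic}. The claims follow from Lemma~\ref{lem:inner}(i), case (b) of Theorem~\ref{thm:complexity}, and parts (iii) and (iv) of Theorem~\ref{thm:main}.
\end{proof}

For an infeasible start and $b\notin Z$, Theorem~\ref{thm:main} leaves a bounded run two possibilities. Either its penalty parameter is eventually constant and (ii) holds, or it accumulates at an infeasible point that satisfies \eqref{eq:violation}.

The last example shows that the exceptional set cannot be omitted, and that nondegeneracy alone cannot replace stability.

\begin{example}
Let $D=\{x\in\R^2:x_2=|x_1|^{3/2}\}$, $G(x)=x_1$, $C=\{0\}$ and $f(x)=\|x\|^2-x_2$, and let $\A$ be the identity. Since $D$ is a $C^1$ graph over the $x_1$-axis, all points of $K$ are nondegenerate. For $b\ne0$, the curve is smooth near the feasible point, and Proposition~\ref{prop:field} applies.

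For $b=0$, the only feasible point is the origin. If it were P-stationary, there would be $\lambda$ and $c$ with $|x_1|^{3/2}-\lambda x_1\le c\,x_1^2$ for all small $|x_1|$, which is impossible. The run from the origin is bounded by \eqref{eq:level}, so Theorem~\ref{thm:main} shows that the origin is not stable. Consequently, $K$ has no $C^1$ projective mapping $\Q$, since otherwise Proposition~\ref{prop:field} would apply with $T=\Q\nabla H^\top$.
\end{example}

\section{Conclusion}\label{sec:concl}

A multiplier correction frees the constraint dissolving method from projective mappings and from convexity of $C$. Under a local stability condition, which is weaker than the hypotheses of \cite{LSJ} and generic for semialgebraic sets, bounded runs keep a finite penalty parameter and accumulate only at strongly stationary points. With locally Lipschitz derivatives, these points are proximally stationary and the total complexity is $O(\varepsilon^{-2})$.

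Stability forces the multiplier to be unique. For redundant constraints, which \cite{XTWT} treats over convex sets, our analysis therefore does not bound the penalty parameter, although the AM-stationarity guarantee of Theorem~\ref{thm:main}(i) remains valid. We have not tested the method numerically.

\begin{thebibliography}{99}

\bibitem{ABS} H.~Attouch, J.~Bolte and B.~F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems}, Math. Program. 137 (2013), pp.~91--129.

\bibitem{Bertsekas} D.~P. Bertsekas, \emph{Constrained Optimization and Lagrange Multiplier Methods}, Academic Press, 1982.

\bibitem{BDM} E.~G. Birgin, A.~De~Marchi and P.~Mehlitz, \emph{Elastically safeguarded augmented Lagrangian methods}, arXiv:2607.02697, 2026.

\bibitem{BM} E.~G. Birgin and J.~M. Mart\'inez, \emph{Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity}, arXiv:2611.08404, 2026.

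\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BDL} J.~Bolte, A.~Daniilidis and A.~Lewis, \emph{The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems}, SIAM J. Optim. 17 (2007), pp.~1205--1223.

\bibitem{BHP} J.~Bolte, A.~Hochart and E.~Pauwels, \emph{Qualification conditions in semialgebraic programming}, SIAM J. Optim. 28 (2018), pp.~1867--1891.

\bibitem{BST} J.~Bolte, S.~Sabach and M.~Teboulle, \emph{Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence}, Math. Oper. Res. 43 (2018), pp.~1210--1232.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program. 184 (2020), pp.~71--120.

\bibitem{Dostal} Z.~Dost\'al, \emph{Inexact semimonotonic augmented Lagrangians with optimal feasibility convergence for convex bound and equality constrained quadratic programming}, SIAM J. Numer. Anal. 43 (2005), pp.~96--115.

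\bibitem{DIL} D.~Drusvyatskiy, A.~D. Ioffe and A.~S. Lewis, \emph{Generic minimizing behavior in semialgebraic optimization}, SIAM J. Optim. 26 (2016), pp.~513--534.

\bibitem{Fletcher} R.~Fletcher, \emph{A class of methods for nonlinear programming with termination and convergence properties}, in Integer and Nonlinear Programming, North-Holland, 1970.

\bibitem{JKMW} X.~Jia, C.~Kanzow, P.~Mehlitz and G.~Wachsmuth, \emph{An augmented Lagrangian method for optimization problems with structured geometric constraints}, Math. Program. 199 (2023), pp.~1365--1415.

\bibitem{JLSS} X.~Jia, L.~Lerch, S.~Streif and M.~Schaller, \emph{A constraint dissolving inexact penalty method for optimization problems with geometric constraints}, arXiv:2608.24542, 2026.

\bibitem{KL} C.~Kanzow and M.~Lapucci, \emph{Inexact penalty decomposition methods for optimization problems with geometric constraints}, Comput. Optim. Appl. 85 (2023), pp.~937--971.

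\bibitem{LSJ} P.~Liu, H.~Shen and X.~Jia, \emph{A constraint dissolving method for generally constrained optimization over a nonconvex set}, arXiv:2611.04954, 2026.

\bibitem{LZ} Z.~Lu and Y.~Zhang, \emph{An augmented Lagrangian approach for sparse principal component analysis}, Math. Program. 135 (2012), pp.~149--193.

\bibitem{NV} N.~Nguyen and G.~Valette, \emph{Lipschitz stratifications in o-minimal structures}, Ann. Sci. \'Ec. Norm. Sup\'er. (4) 49 (2016), pp.~399--421.

\bibitem{OW} G.~Olikier and I.~Waldspurger, \emph{Projected gradient descent accumulates at Bouligand stationary points}, SIAM J. Optim. 35 (2025).

\bibitem{Par88} A.~Parusi\'nski, \emph{Lipschitz properties of semi-analytic sets}, Ann. Inst. Fourier 38(4) (1988), pp.~189--213.

\bibitem{Par94} A.~Parusi\'nski, \emph{Lipschitz stratification of subanalytic sets}, Ann. Sci. \'Ec. Norm. Sup\'er. (4) 27 (1994), pp.~661--696.

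\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{WXL} J.~Wang, N.~Xiao and X.~Liu, \emph{Exact smooth penalty method for bounded-rank optimization problem coupled with equality constraints}, arXiv:2612.16257, 2026.

\bibitem{XLT} N.~Xiao, X.~Liu and K.-C. Toh, \emph{Dissolving constraints for Riemannian optimization}, Math. Oper. Res. 49 (2024), pp.~366--397.

\bibitem{XTWT} N.~Xiao, T.~Tang, S.~Wang and K.-C. Toh, \emph{An exact penalty approach for equality constrained optimization over a convex set}, arXiv:2505.02495, 2025.

\bibitem{ZLLX} S.~Zuo, Q.~Lin, W.~Liu and Y.~Xu, \emph{First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization}, arXiv:2611.19887, 2026.

\end{thebibliography}

\end{document}
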